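# The Cost of the Line Search in the Riemannian Optimization Approach to Radial Load Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration count of the Riemannian approximate Newton method of Heidarifar, Andrianesis and Caramanis for the Load Flow (LF) problem. We study its best-performing variant (quadratic equality manifold, current-reset retraction, warm start) with stepsizes in $(0,1]$. The networks are solvable radial feeders with a uniform $R/X$ ratio, no shunts or taps, and arbitrary injections. For $J$ lines, let $L$ denote a logarithmic measure of the data and the accuracy. With its Armijo rule, the method always converges to the high-voltage solution, but its worst-case iteration count is $2^{\Theta(L)}$. With the line search removed, $12JL$ iterations suffice, even at voltage collapse. The lower bound holds on paths with widely spread impedances and a regular solution with all voltage magnitudes equal to 1 p.u. It also holds for exact line search, and it can be doubly exponential in $J$. Lastly, on a lightly loaded star, every stepsize rule that does not increase the cost needs $\Omega(\sqrt J)$ iterations to halve an error that one unit step almost removes.

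## I. Introduction

Distribution networks with local generation carry power in both directions, and their operators need Load Flow (LF) solvers that remain dependable under such flows. Heidarifar, Andrianesis and Caramanis [1] cast the Branch Flow Model (BFM) [2] as the minimization of a mismatch over a manifold. Their approximate Newton method solves a linear system on the tangent space, chooses a stepsize by the Armijo rule, and retracts. In their experiments it performs about as well as Newton–Raphson, and the advantage they claim is guaranteed descent and convergence. Their global argument concerns accumulation points, presupposes solvable tangent systems, and bounds no iteration count. We ask how strong this guarantee can be made.

Networks with a uniform $R/X$ ratio are a natural test, because the problem itself is tractable there. Dvijotham, Mallada and Simpson-Porco [3] proved that a solvable radial network of this kind has a high-voltage solution. They also showed that a fixed-point iteration and the conic relaxation of [4] find it. We use their change of variables. M-matrix properties of the BFM Jacobian are developed in [5], [6], and a local series solution in [7]. A local, doubly logarithmic lower bound for Newton–Raphson appears in [8]. We know of no global iteration bound, upper or lower, for the method of [1].

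Three ideas from numerical analysis are relevant. Monotone convergence of Newton's method for convex maps with inverse-positive Jacobians is classical [9, Sec. 13.3], and our Lemma 2 follows that pattern. Esparza, Kiefer and Luttenberger [10] quantified it for polynomial systems with positive coefficients, a structure that our equations lack. They also used a cascade of square roots to slow down the *undamped* iteration, and one of our examples realizes such a cascade in a feeder. Finally, residual-based line searches are known to force short steps on ill-conditioned problems [11], [12], and descent methods can be exponentially slow on specially designed functions [13].

We make three contributions, all for the variant and the networks specified in Section II. First, we prove that unit steps reach the high-voltage solution in polynomially many iterations, with arbitrary flow directions and no loading margin. Second, we prove that the Armijo rule converges in at most exponentially many iterations, and construct feeders on which it needs that many. Thus no choice of the Armijo decrease and backtracking parameters gives a polynomial guarantee, whereas deleting the line search does. Third, we show that merely forbidding the cost to increase can take $\Omega(\sqrt J)$ iterations at any fixed, sufficiently light loading.

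Section II recalls the method, and Section III develops its structure. Sections IV and V give the upper and lower bounds. Section VI concludes. All proofs are collected in the Appendix.

## II. The Riemannian Approximate Newton Method

### A. BFM Formulation

Node 0 is the slack node, and $\mathcal J=\{1,\dots,J\}$ indexes the other nodes and the lines. Line $j$ runs from its upstream node $i=i(j)$ to node $j$, and $\mathcal J'(j)$ is the set of lines leaving node $j$. We write $m\sim j$ if line $m$ is incident to node $j$.

Let $v_j$ and $l_j$ be the squared voltage and current magnitudes, $S_j$ the sending-end complex power, $s_j$ the complex injection, and $z_j$ the impedance. The BFM without shunts or taps reads, for $j\in\mathcal J$,

$$\sum_{j'\in\mathcal J'(j)}S_{j'}-S_j+z_jl_j=s_j,\tag{1}$$

$$v_j=v_i-2\,\mathrm{Re}(\bar z_jS_j)+|z_j|^2l_j,\tag{2}$$

$$v_il_j=|S_j|^2.\tag{3}$$

A *solution* is required to have all $v_j>0$. The following holds throughout, with $\imath=\sqrt{-1}$.

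**Assumption 1.** We have $v_0=1$, and only line 1 leaves the slack node. The impedances are $z_j=e^{\imath\varphi}/y_j$, with $y_j>0$ and a common angle $\varphi$. A solution exists.

### B. The Iteration

The Quadratic Equality (QE) manifold is the set of points $\mathbf u=(\mathbf S,\mathbf l,\mathbf v)$ satisfying (3). The cost $f$ is the sum of the squared moduli of the mismatches in (1)–(2). The retraction $\mathcal R_2^{\rm QE}$ keeps $\mathbf S,\mathbf v$ and resets $l_j=|S_j|^2/v_i$. The method called P(QE) in the Base Case of [1] is as follows.

> **Warm start.** Solve (1)–(2) with $\mathbf l=\mathbf 0$ (LinDistFlow), and reset $\mathbf l$ to obtain $\mathbf u_0$.
>
> **Iteration $k$.** Find the tangent vector $\boldsymbol\zeta_k$ at $\mathbf u_k$ for which the *target* $\mathbf u_k+\boldsymbol\zeta_k$ satisfies (1)–(2). Choose $\alpha_k\in(0,1]$, and reset $\mathbf l$ in $\mathbf u_k+\alpha_k\boldsymbol\zeta_k$ to obtain $\mathbf u_{k+1}$.

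The derivative of $f$ along $\boldsymbol\zeta_k$ is $-2f(\mathbf u_k)$. Hence the Armijo rule with parameters $\beta,\sigma\in(0,1)$ selects the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ with

$$f(\mathbf u_{k+1})\le(1-2\sigma\alpha_k)f(\mathbf u_k).\tag{4}$$

The values used in [1] are $\beta=0.3$ and $\sigma=0.05$. We work in exact arithmetic and run the method without a stopping test. Put $\rho_k=f(\mathbf u_k)^{1/2}$ and $T_k=\sum_{n<k}\alpha_n$.

**Definition 1.** For $\sigma\in(0,1)$, a run is *$\sigma$-descending* if $\rho_{k+1}\le(1-\sigma\alpha_k)\rho_k$ for all $k$.

## III. Structure of the Iteration

### A. Reduced Variables

Write $w_j=v_i-\bar z_jS_j=c_j+\imath\kappa_j$ and $\mathbf x=(\mathbf v,\mathbf c)\in\mathbb R^{2J}$. As Lemma 1 shows, the $\kappa_j$ are constants of the problem. Let $\mathcal A$ be the affine space

$$\sum_{m\sim j}y_m(v_j-c_m)=\mathrm{Re}(e^{-\imath\varphi}s_j),\qquad j\in\mathcal J.\tag{5}$$

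Define the *ratio* and the *gap* of line $j$ by

$$t_j(\mathbf x)=w_j/v_i,\qquad \gamma_j(\mathbf x)=|w_j|^2/v_i-v_j.$$

For $\mathbf t\in\mathbb C^J$, define the affine functions

$$g^{\mathbf t}_j(\mathbf x)=2\,\mathrm{Re}(\bar t_jw_j)-|t_j|^2v_i-v_j=\gamma_j(\mathbf x)-v_i|t_j(\mathbf x)-t_j|^2.\tag{6}$$

Thus $\mathbf g^{\mathbf t(\mathbf x)}$ is the linearization of $\boldsymbol\gamma$ at $\mathbf x$. A second subscript denotes the iteration, and $\mathbf t_k=\mathbf t(\mathbf x_k)$.

**Lemma 1.** *Equations (1)–(2) determine $\boldsymbol\kappa$, and their solutions correspond bijectively to the points of $\mathcal A$. The warm start $\mathbf x_0\in\mathcal A$ is defined by $\mathbf g^{\mathbf 1}=\mathbf 0$, and the target $\hat{\mathbf x}_k\in\mathcal A$ by $\mathbf g^{\mathbf t_k}=\mathbf 0$. Moreover, $\mathbf x_{k+1}=(1-\alpha_k)\mathbf x_k+\alpha_k\hat{\mathbf x}_k$, and*

$$\rho_k^2=\sum_j(1+y_j^2)\gamma_{j,k}^2,\tag{7}$$

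$$\gamma_{j,k+1}=(1-\alpha_k)\gamma_{j,k}+v_{i,k+1}|t_{j,k+1}-t_{j,k}|^2.\tag{8}$$

See Appendix A. The method is therefore the damped Newton method for $\boldsymbol\gamma=\mathbf 0$ on $\mathcal A$.

### B. Monotonicity and an Error Bound

Vector inequalities are componentwise.

**Lemma 2.** *There is a solution $\mathbf x^*>\mathbf 0$ whose voltages dominate those of every solution. For any stepsizes in $(0,1]$, all targets exist and are unique, the gaps at $\mathbf x_k$ and $\hat{\mathbf x}_k$ are nonnegative, and*

$$\mathbf x^*\le\hat{\mathbf x}_k\le\mathbf x_{k+1}\le\mathbf x_k.$$

See Appendix B. The existence of $\mathbf x^*$ is due to [3] and is recovered in the proof. Write $\mathbf e=\mathbf v-\mathbf v^*$, $\mathbf d=\mathbf c-\mathbf c^*$ and $\mathbf t^*=\mathbf t(\mathbf x^*)$. We call $\max_je_j$ the *error*.

**Lemma 3.** *At any iterate, let $\psi_j=e_j/v_j$, $\psi_0=0$, and $\omega_j=y_j(\psi_i+\psi_j)/(2\,\mathrm{Re}\,t_j)$. Then*

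$$\sum_j\omega_jv_i^*|t_j-t_j^*|^2\le3\sum_j\omega_j\gamma_j.$$

See Appendix C. The constant is independent of the network, and the Jacobian at $\mathbf x^*$ may be singular. Both upper bounds rest on this inequality.

## IV. Upper Bounds

Let $Y_j=\sum_{m\sim j}y_m$, and let $\Lambda\ge1$ be the largest ratio $Y_j/y_m$ over $j\in\mathcal J$ and $m\sim j$. Let $\bar v=\max\{1,\max_jv_{j,0}\}$. For $\varepsilon\in(0,1]$, put

$$H=(4\Lambda^2)^J,\qquad L=\ln(H\bar v/\varepsilon)=2J\ln(2\Lambda)+\ln(\bar v/\varepsilon).$$

**Proposition 1.** *Under Assumption 1, the error is at most $\varepsilon$:*

*(a) for all $k\ge12JL$, with unit steps;*

*(b) for all $k\ge\exp(CL)$, with the Armijo rule, where $C$ depends only on $\beta$ and $\sigma$.*

See Appendix D. Part (b) establishes on this class the convergence guarantee sought in [1]. We show next that its exponential form cannot be improved.

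## V. Lower Bounds

### A. A Speed Limit

**Lemma 4.** *The Armijo rule is $\sigma$-descending, and exact minimization of $f$ over $\alpha\in(0,1]$ is $\frac13$-descending. In a $\sigma$-descending run, for every line $j$ and all $K>k$,*

$$v_i^*|t_{j,K}-t_{j,k}|^2\le\frac{K-k}{\sigma}\,\rho_0\exp(-\sigma T_k).$$

See Appendix E. Once $T_k$ is large, any remaining movement is exponentially slow. It therefore suffices to build a feeder whose far end cannot settle until $T_k$ is large.

### B. Paths with Nominal Voltages

For $\theta\in(0,\pi/3)$, let $\mu=2\cos\theta-1\in(0,1)$ and $\Gamma=\lceil4/\mu^2\rceil$. The network $\mathcal P(J,\theta)$ is the path $0,1,\dots,J$ with

$$z_j=\Gamma^{j-1}e^{\imath\varphi},$$

for any fixed $\varphi$. Its injections are those produced by the phasors $V_j=1$ for even $j$ and $V_j=e^{\imath\theta}$ for odd $j$.

**Proposition 2.** *These phasors give the high-voltage solution of $\mathcal P(J,\theta)$, and the Jacobian there is nonsingular. Let $K$ be any iteration at which the error is at most $0.1$.*

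*(a) Let $J\ge4$, $N=2^{J-2}$ and $2^{-N-1}\le\mu\le2^{-N}$. Every run has $K\ge0.15\cdot2^J$, and every $\sigma$-descending run has*

$$K\ge\frac{\sigma}{1200}\exp\big(0.15\,\sigma\,2^J\big).$$

*(b) For each $\theta\in(0,1/4]$ there is $b>0$ such that, for all sufficiently large $J$, every run has $K\ge bJ$, and every $\sigma$-descending run has*

$$K\ge b\sigma\exp(b\sigma J).$$

See Appendix F, which also gives $\bar v\le1+3J/2$. In (b), all phasors lie within $\theta$ of 1, and $\Lambda=6$, so $L=\Theta(J)$ for $\varepsilon=0.1$. Combining the two propositions gives the following.

**Corollary 1.** *For any fixed $\beta,\sigma\in(0,1)$, the worst-case iteration count of the Armijo rule under Assumption 1 is $2^{\Theta(L)}$. With unit steps it is $O(JL)$.*

For an 18-node instance of (a) with $\sigma=0.05$, the Armijo rule needs more than $10^{400}$ iterations, while unit steps need fewer than $4\cdot10^8$.

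These paths are extreme instances. Their impedances span many orders of magnitude, and their warm starts are inaccurate at the far end. The cost $f$ also depends on the per-unit base, which we have fixed by $|z_1|=1$. Proposition 2 is thus consistent with the good performance on test feeders reported in [1].

### C. A Lightly Loaded Star

Our last example needs neither sufficient descent nor proximity to collapse. Let $n$ be even. Join node 1 to the slack node with $y_1=n$, and attach $n$ leaves to node 1 with $y_j=1$. Node 1 has no injection. Half of the leaves inject $\imath\eta e^{\imath\varphi}$, and the others inject $-\imath\eta e^{\imath\varphi}$.

**Proposition 3.** *There is an absolute constant $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$, uniformly in $n$. The warm start has error $3\eta^2+O(\eta^4)$, and one unit step reduces it to $O(\eta^4)$. Every run along which $f$ is nonincreasing needs at least $\eta^2\sqrt n/40$ iterations to halve it.*

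See Appendix G. Table I summarizes the examples.

**Table I. Iteration counts, for fixed $\sigma$, and fixed $\theta$ in (b) and $\eta$ in the star.**

| Network | Goal | Unit steps | Armijo or exact line search |
|---|---|---|---|
| Path (a) | error $\le0.1$ | $O(J^22^J)$ | $\exp(\Omega(2^J))$ |
| Path (b) | error $\le0.1$ | $O(J^2)$ | $\exp(\Omega(J))$ |
| Star | halve the error | $1$ | $\Omega(\sqrt J)$ |

## VI. Conclusions and Future Research

Under Assumption 1, the global convergence of P(QE) comes from the QE manifold, the retraction and the warm start. Together they make the voltages decrease monotonically, whatever happens to the cost. The line search is not needed for convergence, and it turns a polynomial worst case into an exponential one.

We have not analyzed the BFM manifold or the retraction $\mathcal R_1^{\rm QE}$ of [1], nor stepsizes above 1. A flat start is covered only if its first step is a unit step, which yields the warm start [1, Cor. 1]. It remains open how far Proposition 1(a) extends to nonuniform $R/X$ ratios, and whether its dependence on $J$ can be made linear.

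## Appendix: Omitted Proofs

### A. Proof of Lemma 1

We have $e^{-\imath\varphi}S_j=y_j(v_i-w_j)$, and (2) is equivalent to $l_j=y_j^2(v_i+v_j-2c_j)$. Substitution turns (1) into

$$y_j(v_j-\bar w_j)+\sum_{j'\in\mathcal J'(j)}y_{j'}(v_j-w_{j'})=e^{-\imath\varphi}s_j.$$

The real part is (5), and the imaginary part determines $\boldsymbol\kappa$ from the leaves upward. The condition $\mathbf l=\mathbf 0$ is $\mathbf g^{\mathbf 1}=\mathbf 0$.

The same substitution gives $|S_j|^2/v_i-l_j=y_j^2\gamma_j$. Resetting $l_j$ therefore creates mismatches of moduli $y_j|\gamma_j|$ in (1) and $|\gamma_j|$ in (2), which is (7).

Tangency to (3) requires the target to satisfy

$$\hat l_j=2\,\mathrm{Re}(\bar S_j\hat S_j)/v_i-|S_j|^2\hat v_i/v_i^2.$$

Multiplying by $|z_j|^2$ and using $\bar z_jS_j/v_i=1-t_j$ gives $g_j^{\mathbf t}(\hat{\mathbf x})=0$.

The retraction keeps $(\mathbf S,\mathbf v)$, which is affine in $\mathbf x$. This gives the update, and by induction $\mathbf x_k\in\mathcal A$. Finally, $\mathbf g^{\mathbf t_k}(\mathbf x_{k+1})=(1-\alpha_k)\boldsymbol\gamma_k$, so (6) gives (8). ∎

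### B. Proof of Lemma 2 and Auxiliary Bounds

We use standard facts about matrices $\mathbf M$ with nonpositive off-diagonal entries [14, Ch. 6]. If $\mathbf M$ is irreducible and $\mathbf 0\ne\mathbf M\mathbf p\ge\mathbf 0$ for some $\mathbf p\ge\mathbf 0$, then $\mathbf M$ is a nonsingular M-matrix. Such a matrix has a nonnegative inverse and a positive diagonal. If a positive row scaling of it is symmetric, that scaling is positive definite.

*The linear systems.* Let $a_j=\mathrm{Re}\,t_j>0$. For $\boldsymbol\delta=(\boldsymbol\delta^v,\boldsymbol\delta^c)$ with $\delta_0^v=0$, the linear part of $\mathbf g^{\mathbf t}$ is

$$(\mathbf D_{\mathbf t}\boldsymbol\delta)_j=2a_j\delta_j^c-|t_j|^2\delta_i^v-\delta_j^v.$$

Define the $J\times J$ matrix $\mathbf M_{\mathbf t}$ by

$$\begin{aligned}(\mathbf M_{\mathbf t}\boldsymbol\delta^v)_j&=Y_j\delta_j^v-\sum_{m\sim j}\frac{y_m}{2a_m}\big(|t_m|^2\delta_{i(m)}^v+\delta_m^v\big)\\&=\sum_{m\sim j}y_m(\delta_j^v-\delta_m^c)+\sum_{m\sim j}\frac{y_m}{2a_m}(\mathbf D_{\mathbf t}\boldsymbol\delta)_m.\end{aligned}\tag{9}$$

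It is irreducible, with nonpositive off-diagonal entries. With $\nu_0=1$ and $\nu_j=|t_j|^2\nu_i$, the matrix $\mathrm{diag}(\boldsymbol\nu)^{-1}\mathbf M_{\mathbf t}$ is symmetric.

Call $\mathbf t$ *stable* if $\mathbf a>\mathbf 0$ and $\mathbf M_{\mathbf t}$ is a nonsingular M-matrix. The vector $\mathbf 1$ is stable, since $\mathbf M_{\mathbf 1}$ is half the grounded Laplacian. Call $\boldsymbol\delta$ *admissible* if the first sum in the second line of (9) is nonnegative for every $j$. That sum vanishes for differences of points of $\mathcal A$. By (9) and the formula for $\mathbf D_{\mathbf t}$,

$$\mathbf t\text{ stable},\quad\boldsymbol\delta\text{ admissible},\quad\mathbf D_{\mathbf t}\boldsymbol\delta\ge\mathbf 0\quad\Longrightarrow\quad\boldsymbol\delta\ge\mathbf 0.\tag{10}$$

Applying this to $\pm\boldsymbol\delta$ shows that, for stable $\mathbf t$, the square system (5), $\mathbf g^{\mathbf t}=\mathbf 0$ has a unique solution.

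*Comparison.* Take any solution, replace each $c_j$ by $|c_j|$, and call the result $\mathbf x^\circ$, with ratios $\mathbf t^\circ$. Then $\boldsymbol\gamma(\mathbf x^\circ)=\mathbf 0$, and $\mathbf x-\mathbf x^\circ$ is admissible for all $\mathbf x\in\mathcal A$.

**Claim.** *If $\mathbf t$ is stable, $\mathbf x\in\mathcal A$ and $\mathbf g^{\mathbf t}(\mathbf x)\ge\mathbf 0$, then $\mathbf x\ge\mathbf x^\circ$, $\boldsymbol\gamma(\mathbf x)\ge\mathbf 0$, and $\mathbf t'=\mathbf t(\mathbf x)$ is stable.*

For $\boldsymbol\delta=\mathbf x-\mathbf x^\circ$, (6) gives $(\mathbf D_{\mathbf t}\boldsymbol\delta)_j\ge v_i^\circ|t_j^\circ-t_j|^2$, so $\boldsymbol\delta\ge\mathbf 0$ by (10). If $c_j^\circ=0$, this bound is positive, so $\delta_j^c>0$. Hence $\mathbf x>\mathbf 0$. By (6) again,

$$(\mathbf D_{\mathbf t'}\boldsymbol\delta)_j\ge\gamma_j(\mathbf x)\ge v_i|t_j'-t_j|^2.$$

Either $\mathbf t'=\mathbf t$, or $\mathbf 0\ne\mathbf M_{\mathbf t'}\boldsymbol\delta^v\ge\mathbf 0$ by (9). In both cases $\mathbf t'$ is stable, which proves the Claim.

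Apply the Claim to $\mathbf x_0$ with $\mathbf t=\mathbf 1$, and inductively to $\hat{\mathbf x}_k$ and $\mathbf x_{k+1}$ with $\mathbf t=\mathbf t_k$. All these points exist, dominate $\mathbf x^\circ$, and have nonnegative gaps. Since $\mathbf D_{\mathbf t_k}(\mathbf x_k-\hat{\mathbf x}_k)=\boldsymbol\gamma_k$, (10) gives $\hat{\mathbf x}_k\le\mathbf x_k$.

The unit-step run therefore converges to a point $\mathbf x^*\in\mathcal A$ dominating every $\mathbf x^\circ$. By (8), $\boldsymbol\gamma(\mathbf x^*)=\mathbf 0$. We may now take $\mathbf x^\circ=\mathbf x^*$ in every run. Positivity of $\mathbf c^*$ follows from (12) below. ∎

*Auxiliary bounds.* For stable $\mathbf t$, positivity of the diagonal of $\mathbf M_{\mathbf t}$ gives $y_j/(2a_j)<Y_j$ and, for $j\ne1$, $y_j|t_j|^2/(2a_j)<Y_i$. Hence

$$a_j\ge1/(2\Lambda)\ \text{ for all }j,\qquad a_j\le2\Lambda\ \text{ for }j\ne1.\tag{11}$$

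These bounds pass to the limit $\mathbf t^*$. There $\boldsymbol\nu=\mathbf v^*$, and $\mathrm{diag}(\mathbf v^*)^{-1}\mathbf M_{\mathbf t^*}$ is positive semidefinite. Using $c_j^*=a_j^*v_i^*$ and $2c_{j,0}=v_{i,0}+v_{j,0}$, we obtain

$$H^{-1}\mathbf 1\le\mathbf x^*\le\mathbf x_k\le\bar v\mathbf 1.\tag{12}$$

At an iterate $\mathbf x$ with ratios $\mathbf t$, (6) gives

$$(\mathbf D_{\mathbf t}(\mathbf x-\mathbf x^*))_j=\gamma_j+v_i^*|t_j-t_j^*|^2,\tag{13}$$

so $\mathbf M_{\mathbf t}\mathbf e\ge\mathbf 0$. In row $j$ of $\mathbf M_{\mathbf t}$, the diagonal entry is at most $Y_j$. By (11), the entry of each neighbor is at most $-Y_j/(4\Lambda^2)$. Errors at adjacent non-slack nodes thus differ by a factor of at most $4\Lambda^2$, and

$$\max_{j\in\mathcal J}e_j\le H\min_{j\in\mathcal J}e_j.\tag{14}$$

Lastly, let $\mathbf x(\alpha)=(1-\alpha)\mathbf x+\alpha\hat{\mathbf x}$. By (8), $\boldsymbol\gamma(\mathbf x(\alpha))=(1-\alpha)\boldsymbol\gamma+\mathbf r(\alpha)$, where

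$$r_j(\alpha)=\alpha^2|\hat w_j-t_j\hat v_i|^2/v_i(\alpha).\tag{15}$$

### C. Proof of Lemma 3

Let $X_j=(v_j/v_j^*)^{1/2}\ge1$ and $\chi_j=X_j-1/X_j$, so that $\psi_je_j=v_j^*\chi_j^2$. For each line $j$, dropping its index, put

$$\Psi=\psi_i+\psi_j,\quad\Xi=\chi_i+\chi_j,\quad U=v_i^*v_j^*,\quad P=X_iX_j.$$

Unindexed sums run over the lines.

*A global inequality.* By (5), $Y_je_j=\sum_{m\sim j}y_md_m$. Multiply by $\psi_j$ and sum. Then evaluate the positive semidefinite form $\mathrm{diag}(\mathbf v^*)^{-1}\mathbf M_{\mathbf t^*}$ at the vector $(v_j^*\chi_j)_j$. The two steps give

$$\sum y\Psi d=\sum_jY_jv_j^*\chi_j^2\ge\sum\frac{yU\Xi^2}{2c^*}.\tag{16}$$

*An inequality for one line.* Let $h=(UP^2-\kappa^2)^{1/2}$. Since $c^{*2}=U-\kappa^2$ and $c^2-h^2=v_i\gamma$, we have $Pc^*\le h\le c$. The function $2\sqrt x/(1+x)$ decreases for $x\ge1$, so

$$2(h-c^*)\sqrt{hc^*}=U(P^2-1)\frac{2\sqrt{hc^*}}{h+c^*}\le2U(P-1)\sqrt P\le UP\,\Xi.$$

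The last step uses $P\,\Xi=(P-1)(X_i+X_j)$. By the arithmetic–geometric mean inequality and $h\le c$,

$$\frac{UP^2\Psi^2}{2c}+\frac{U\Xi^2}{2c^*}\ge\frac{UP\Psi\Xi}{\sqrt{cc^*}}\ge2\Psi(h-c^*)\sqrt{\frac hc}\ge2\Psi\Big(\frac{h^2}c-c^*\Big)=2\Psi\Big(d-\frac\gamma a\Big).$$

*Combination.* Multiply by $y$, sum, and use (16) and $UP^2=v_iv_j$:

$$\sum y\Psi\Big(d-\frac{v_iv_j\Psi}{2c}\Big)\le4\sum\omega\gamma.$$

Since $|t|^2e_i=(v_j+\gamma)\psi_i\ge v_j\psi_i$, identity (13) yields

$$\frac{\gamma+v_i^*|t-t^*|^2}{2a}=d-\frac{|t|^2e_i+e_j}{2a}\le d-\frac{v_iv_j\Psi}{2c}.$$

Thus $\sum\omega(\gamma+v_i^*|t-t^*|^2)\le4\sum\omega\gamma$. ∎

### D. Proof of Proposition 1

The error is nonincreasing. While it exceeds $\varepsilon$, (12) and (14) give $\varepsilon/H<e_j\le\bar v$ for every $j\in\mathcal J$.

**(a)** At such an iterate, let $\boldsymbol\Delta=\mathbf x-\hat{\mathbf x}\ge\mathbf 0$ and $\mathbf M=\mathbf M_{\mathbf t}$. We show that

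$$\sum_j\Delta_j^c/c_j>1/4\qquad\text{or}\qquad q:=\max_j\Delta_j^v/e_j\ge1/8.\tag{17}$$

Suppose the first alternative fails. We have $\gamma_j=(\mathbf D_{\mathbf t}\boldsymbol\Delta)_j\le2a_j\Delta_j^c$ and $v_j+\gamma_j=|t_j|^2v_i\ge a_jc_j$. Taking the product along the path from 0 to $j$,

$$1\ge\frac{v_j}{\nu_j}=\prod_m\Big(1-\frac{\gamma_m}{v_m+\gamma_m}\Big)\ge1-2\sum_m\frac{\Delta_m^c}{c_m}\ge\frac12.$$

Hence $\boldsymbol\psi/2\le\mathbf e/\boldsymbol\nu\le\boldsymbol\psi$, with componentwise division.

By (9) and (13), Lemma 3 states that $\boldsymbol\psi^T\mathbf M\mathbf e\le4\boldsymbol\psi^T\mathbf M\boldsymbol\Delta^v$. Both $\mathbf M\mathbf e$ and $\mathbf M\boldsymbol\Delta^v$ are nonnegative, and $\mathrm{diag}(\boldsymbol\nu)^{-1}\mathbf M$ is symmetric. Therefore

$$(\mathbf e/\boldsymbol\nu)^T\mathbf M\mathbf e\le8(\mathbf e/\boldsymbol\nu)^T\mathbf M\boldsymbol\Delta^v=8(\boldsymbol\Delta^v/\boldsymbol\nu)^T\mathbf M\mathbf e\le8q\,(\mathbf e/\boldsymbol\nu)^T\mathbf M\mathbf e.$$

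The left side is positive by positive definiteness, so (17) follows.

A unit step of the first kind lowers $\sum_j\ln c_j$ by at least $1/4$. One of the second kind lowers $\sum_j\ln e_j$ by at least $1/8$. Both sums are nonincreasing. While the error exceeds $\varepsilon$, the first can fall by at most $JL$ and the second by less than $JL$. So an iterate with error above $\varepsilon$ has $k<12JL$.

**(b)** Call a positive quantity *moderate* if its logarithm is $O(L)$ in absolute value. Consider an iterate with error above $\varepsilon$. Then $J$, all $e_j$, and all coordinates of $\mathbf x,\hat{\mathbf x},\mathbf x^*$ are moderate. So are $a_j,|t_j|,|t_j^*|$, because $\kappa_j^2\le v_i^*v_j^*$. The ratios $y_m/y_j$ lie in $[\Lambda^{-J},\Lambda^J]$, so the ratios $\omega_m/\omega_j$ are moderate too.

Let $\xi=\max_m|t_m-t_m^*|/|t_m^*|$. Then $v_j\le\nu_j\le(1+\xi)^{2J}v_j^*$. Some $j$ has $v_j/v_j^*\ge1+\varepsilon/\bar v$, so $\xi\ge\varepsilon/(4J\bar v)$. Lemma 3 now gives $\max_j\gamma_j\ge\exp(-O(L))$. Also $\gamma_j\le|t_j|^2v_i$. With $G=\max_j(1+y_j^2)^{1/2}$, it follows that $\rho/G$ is moderate.

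By (15), a step of size $\alpha$ multiplies $\rho$ by at most $1-\alpha+E\alpha^2$, for a uniform bound $1\le E=\exp(O(L))$. Thus (4) holds whenever $\alpha\le(1-\sigma)/(2E)$, and the Armijo stepsize is at least $\beta(1-\sigma)/(2E)$. By (4),

$$\rho_k\le\rho_0\exp\big(-k\sigma\beta(1-\sigma)/(2E)\big).$$

Both $\rho_0/G$ and $\rho_k/G$ are moderate, so $k\le\exp(O(L))$. ∎

### E. Proof of Lemma 4

The Armijo assertion follows from (4) and $\sqrt{1-2x}\le1-x$.

Let $\alpha$ be an exact minimizer. Since $v_i(\cdot)$ is nonincreasing, (15) gives $\mathbf r(\alpha/2)\le\mathbf r(\alpha)/4$. Consequently

$$\mathbf 0\le\boldsymbol\gamma(\mathbf x(\alpha/2))\le\tfrac{3-\alpha}4\boldsymbol\gamma(\mathbf x)+\tfrac14\boldsymbol\gamma(\mathbf x(\alpha)).$$

Taking the norm (7) and using minimality gives $\rho_{k+1}\le\frac{3-\alpha}4\rho_k+\frac14\rho_{k+1}$, that is, $\rho_{k+1}\le(1-\alpha/3)\rho_k$.

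In a $\sigma$-descending run, $0\le\gamma_{j,n}\le\rho_n$ and $\sigma\alpha_n\rho_n\le\rho_n-\rho_{n+1}$. Summing (8) gives

$$v_i^*\sum_{n=k}^{K-1}|t_{j,n+1}-t_{j,n}|^2\le\gamma_{j,K}+\sum_{n=k}^{K-1}\alpha_n\gamma_{j,n}\le\rho_K+\frac{\rho_k-\rho_K}\sigma\le\frac{\rho_k}\sigma.$$

Now apply the Cauchy–Schwarz inequality and $\rho_k\le\rho_0\exp(-\sigma T_k)$. ∎

### F. Proof of Proposition 2

Put $\tau=1-\mu$, so that $\sin^2\theta=\tau-\tau^2/4$. Note that $\Gamma\ge5$.

*Step 1: the solution.* The prescribed phasors give $w_j=V_{j-1}\bar V_j$. Thus $v_j=1$, $c_j=\cos\theta$ and $|\kappa_j|=\sin\theta$. For the corresponding $\mathbf t$ and $p_j=\Gamma^{j/2}$,

$$2\cos\theta\,(\mathbf M_{\mathbf t}\mathbf p)_j=y_j(\mu p_j-p_{j-1})+y_{j+1}(\mu p_j-p_{j+1}),$$

where we set $p_0=0$ and $y_{J+1}=0$. This is positive because $\mu\ge2\Gamma^{-1/2}$. So $\mathbf t$ is stable and the Jacobian is nonsingular. By the Claim in Appendix B, this solution dominates $\mathbf x^*$, and hence equals it.

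*Step 2: errors grow downstream.* Every iterate and every target satisfies

$$e_{j-1}\le d_j\le e_j,\qquad e_{j-1}\le e_j\,\frac{\mu+e_j}{1+e_j}.\tag{18}$$

Indeed, (5) reads $e_J=d_J$ and $e_{j-1}-d_{j-1}=(d_j-e_{j-1})/\Gamma$ for $j\ge2$. If $d_j\le e_j$, then $\gamma_j\ge0$ gives

$$1+(1+\mu)d_j+d_j^2\ge(1+e_{j-1})(1+d_j).$$

So $e_{j-1}\le d_j(\mu+d_j)/(1+d_j)\le d_j$, and then $d_{j-1}\le e_{j-1}$. Backward induction proves (18), since $x(\mu+x)/(1+x)$ is increasing.

*Step 3: the warm start.* Here $2d_j=e_{j-1}+e_j+\tau$. By (5), the increments $I_j=e_j-e_{j-1}$ satisfy $I_J=\tau$ and $I_j=\tau+(I_{j+1}+\tau)/\Gamma$. Hence $\tau\le I_j\le3\tau/2$, which gives

$$j\tau\le e_{j,0}\le3j\tau/2,\qquad d_{1,0}\ge\tau.$$

By (6) with $\mathbf t=\mathbf 1$,

$$\gamma_{j,0}=\frac{I_j^2/4+\sin^2\theta}{v_{j-1,0}}\le\frac{21\tau/16}{1+(j-1)\tau}\le\frac{21}{16j}.$$

Since $y_j\le1$, (7) gives $\rho_0\le3$.

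*Step 4: from delay to iterations.* Suppose that $T\ge0$ has the property

$$T_k\le T\quad\Longrightarrow\quad v_{J-1,k}\ge5/4.\tag{19}$$

Then $K\ge T_K>T$. Let $k<K$ be the last index with $T_k\le T$, so that $T_k>T-1$. Since $\mathrm{Im}\,t_J=\kappa_J/v_{J-1}$,

$$|t_{J,K}-t_{J,k}|\ge\big(\tfrac{10}{11}-\tfrac45\big)\sin\theta\ge\tfrac1{10}\sin\theta.$$

In a $\sigma$-descending run, Lemma 4 therefore gives

$$K\ge\frac{\sigma\sin^2\theta}{300}\exp(\sigma T-1).\tag{20}$$

It remains to establish (19) for arbitrary stepsizes.

*Step 5: part (a).* On line 1 we have $t_1-t_1^*=d_1$. By (6) and (18),

$$d_1^2=(\mathbf D_{\mathbf t}(\hat{\mathbf x}-\mathbf x^*))_1=2c_1\hat d_1-\hat e_1\le(\mu+2d_1)\hat d_1.$$

If $d_1\ge\mu$, then $\hat d_1\ge d_1/3$. A step of size $\alpha$ then multiplies $d_1$ by at least $1-2\alpha/3\ge3^{-\alpha}$. By induction, $d_{1,k}\ge\tau3^{-T_k}\ge\mu$ whenever $T_k\le\log_3(\tau/\mu)$.

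For these $k$, (18) gives $e_j\ge\mu$ and $2e_{j-1}\le(2e_j)^2$ for all $j\in\mathcal J$. Taking $J-2$ square roots,

$$2e_{J-1}\ge(2\mu)^{1/N}\ge1/2.$$

Since $\mu\le1/16$, we have $\log_3(\tau/\mu)\ge0.63N-0.06\ge0.15\cdot2^J$ and $\sin^2\theta\ge0.7$. So (19) holds with $T=0.15\cdot2^J$, and (20) gives the stated bound.

*Step 6: part (b).* Here $\Gamma=5$ and $\Lambda=6$. Put

$$\lambda=\frac{\sin^2\theta}{216},\qquad R=1+\Big\lceil\frac{\ln\lambda}{\ln\cos\theta}\Big\rceil.$$

We first show that, if $m\ge1$ and $m+R\le J$,

$$e_{m,k}\ge1/2\quad\Longrightarrow\quad e_{m+R,k+1}\ge1.\tag{21}$$

By (6), (11) and (18), at iteration $k$,

$$24\,\hat e_{m+1}\ge2a_{m+1}\hat d_{m+1}\ge|t_{m+1}-t_{m+1}^*|^2\ge\sin^2\theta\,(1-1/v_m)^2\ge\tfrac19\sin^2\theta.$$

So $\hat e_{m+1}\ge\lambda$. As also $e_{m+1,k}\ge1/2$, we get $e_{m+1,k+1}\ge\lambda$. By (18), $e_j\le1$ implies $e_{j-1}\le e_j\cos\theta$. Thus $e_{m+R,k+1}<1$ would force $e_{m+1,k+1}<\cos^{R-1}\theta\le\lambda$. This proves (21).

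Set $k_0=0$, and let $k_{r+1}$ be the first index, if any, with $T_{k_{r+1}}-T_{k_r}>1/2$. Targets have nonnegative errors, so for $k_r\le k<k_{r+1}$,

$$\mathbf e_k\ge\prod_{n=k_r}^{k-1}(1-\alpha_n)\,\mathbf e_{k_r}\ge\mathbf e_{k_r}/2.$$

Also $e_{R,0}\ge R\tau\ge1$, because $-\ln\cos\theta\le\tau$. Induction with (21) gives $e_{(r+1)R,k}\ge1/2$ for $k_r\le k<k_{r+1}$, provided $(r+1)R\le J-1$.

Every such $k$ has $T_k\ge r/2$. By (18), property (19) holds with $T=(J-1)/(2R)-1/2$, which is at least $J/(3R)$ for large $J$. Take $b=\min\{1/(3R),\ \sin^2\theta/900\}$. ∎

### G. Proof of Proposition 3

Here $\kappa_1=0$, and $\kappa_j=\pm\eta$ on the leaves. The warm start is $\mathbf x_0=\mathbf 1$, with gap 0 on line 1 and gap $\eta^2$ on each leaf. Hence $\rho_0=\eta^2\sqrt{2n}$.

By (5) and symmetry, all leaves share one value $v_j=c_j=p$ throughout the run, and $c_1=2v_1-p$. The target is therefore the Newton point of

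$$F(v_1,p)=\Big((2v_1-p)^2-v_1,\ \frac{p^2+\eta^2}{v_1}-p\Big),$$

which does not involve $n$. At $\eta=0$, the point $(1,1)$ is a zero with nonsingular Jacobian $\begin{pmatrix}3&-2\\-1&1\end{pmatrix}$. For small $\eta$, the implicit function theorem gives a locally unique zero with

$$(v_1,p,c_1)=(1-2\eta^2,\ 1-3\eta^2,\ 1-\eta^2)+O(\eta^4).$$

The solution $\mathbf x^*$ lies between this zero and $\mathbf x_0$, so it equals this zero. By Lemma 2, all iterates are within $O(\eta^2)$ of $\mathbf x^*$. The usual quadratic estimate for a Newton step then puts all targets within $O(\eta^4)$ of it. This proves the assertions on the warm start and the unit step.

Let $\Pi_k=\prod_{m<k}(1-\alpha_m)$. Since $\mathbf e_k\ge\Pi_k\mathbf e_0$, the error is not halved before the first index $K$ with $\Pi_K\le1/2$. If there is no such index, we are done. Otherwise, for small $\eta$,

$$1-c_{1,K}\ge(1-c_1^*)/2-O(\eta^4)\ge\eta^2/3.$$

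If $f$ is nonincreasing, (7) gives $\gamma_{1,k}\le\rho_0/n$ for all $k$. Since $t_1=c_1$ and $\Pi_{K-1}>1/2$, unrolling (8) gives

$$\sum_{k<K}(c_{1,k+1}-c_{1,k})^2\le2\gamma_{1,K-1}+\gamma_{1,K}\le3\eta^2\sqrt{2/n}.$$

By the Cauchy–Schwarz inequality, $\eta^4/9\le3K\eta^2\sqrt{2/n}$. Hence $K\ge\eta^2\sqrt n/40$. ∎
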